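# Short proofs of full support and $L^p$ truncation rates for multivariate isotropic random fields on spheres

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give short proofs of the support theorem and the approximation theorem of Alegría, Bissiri, Cleanthous, Porcu and White (2021). The first concerns priors whose Schoenberg matrices have Cholesky factors with independent, fully supported entries and summable second moments. It says that such a prior charges every uniform neighborhood of every continuous isotropic matrix-valued covariance function on $\mathbb S^d$. We derive it from the independence of two events, which also closes a gap in the original argument. The second bounds the truncation error of a random Gegenbauer expansion on $\mathbb S^d$, $d\ge2$, with algebraically decaying coefficients. We read all three of its assertions off one pathwise identity. The mean square and almost sure rates need only second moments. Gaussianity, of either the weights or the field, is used only for the $L^p$ rate with $p>2$.

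**Keywords and phrases:** $L^p$ approximations, matrix-valued covariance function, nonparametric Bayes, sphere, topological support.

## 1. Introduction

This note concerns vector-valued random fields on the unit sphere $\mathbb S^d\subset\mathbb R^{d+1}$ whose covariance depends only on geodesic distance. Such a covariance is a Gegenbauer series with positive semi-definite matrix coefficients (Schoenberg, 1942; Hannan, 2009). Alegría et al. (2021), hereafter ABCPW, use this series in two ways. They randomize its coefficients to obtain a prior, and their central result on this prior (Theorem 3 there) is that it has full support. They also truncate an associated expansion of the field, and bound the error (Theorem 9 there).

Support theorems of this kind were obtained by Porcu et al. (2021) for scalar stick-breaking priors, and by Bissiri et al. (2022) for longitudinally integrated covariances. Truncation rates for Gaussian fields are due to Lang and Schwab (2015) on spheres, and to Cleanthous et al. (2020) on compact two-point homogeneous spaces. ABCPW follow the route of Lang and Schwab. They compute the mean square error, pass to higher moments through an inequality for Gaussian measures on Hilbert spaces (Da Prato and Zabczyk, 1992), and reach the almost sure rate through Chebyshev's inequality and the Borel–Cantelli lemma.

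Our contributions are the following.

1. We prove the support theorem under its original hypotheses, with no perturbation estimate for Cholesky factors. In ABCPW that estimate is the bulk of the proof, and its conclusion does not hold as stated (Remark 2).
2. We prove the approximation theorem, with explicit constants, from an exact formula for the error of each realization. The Hilbert space moment inequality and the Borel–Cantelli argument are not needed. The almost sure rate no longer passes through higher moments, so it holds without Gaussianity.

The devices are classical, and our point is that they suffice. Splitting an independent series into a head and a small tail is how Jessen and Wintner (1935) find the support of an infinite convolution. Ma (2016b) applies Gegenbauer orthogonality to single realizations in order to recover the weights of the expansion. Our almost sure argument is the usual passage from Sobolev regularity to an approximation rate; for random fields on spheres, see Le Gia et al. (2017) and Herrmann, Lang and Schwab (2018). Bounding a sum of squares by Minkowski's inequality is a textbook step. No result of ABCPW is used, and their theorem on the stability of the posterior is not treated here.

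Section 2 fixes notation. Sections 3 and 4 state the two theorems, and Section 5 concludes. The proofs are in the Appendix.

## 2. Background

### 2.1. Notation

A prime denotes transposition, $|\cdot|$ the Euclidean norm, and $\mathbb I(k)$ the $k\times k$ identity matrix. The surface measure on $\mathbb S^d$ is $\mu$, and $\omega_d=\mu(\mathbb S^d)$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mathbb S^d;\mathbb R^k)$. For a random field $\mathbf f$ and $p>0$, put
$$\|\mathbf f\|_{p,2}=\big(\mathbb E\|\mathbf f\|^p\big)^{1/p},$$
the (quasi-)norm of $L^p(\Omega,L^2(\mathbb S^d;\mathbb R^k))$.

Let $\mathcal L$ be the set of real lower triangular $k\times k$ matrices with nonnegative diagonal. Every real positive semi-definite matrix, singular or not, equals $\mathbf D\mathbf D'$ for some $\mathbf D\in\mathcal L$. This is the Cholesky factorization (Horn and Johnson, 2013, Section 7.2).

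### 2.2. Gegenbauer expansions on spheres

For $d\ge2$, let $G_n=C_n^{(d-1)/2}$ be the Gegenbauer polynomial of degree $n$, and set $\alpha_n^2=(2n+d-1)/(d-1)$. We use the following standard facts (Dai and Xu, 2013, Chapter 1 and Appendix B; see also Ma, 2016b, Lemma 1). The function $\mathbf x\mapsto G_n(\mathbf x'\mathbf u)$ is a spherical harmonic of degree $n$, and for all $\mathbf u,\mathbf v\in\mathbb S^d$,
$$\int_{\mathbb S^d}G_n(\mathbf x'\mathbf u)\,G_m(\mathbf x'\mathbf v)\,d\mu(\mathbf x)=\delta_{n=m}\,\frac{\omega_d}{\alpha_n^2}\,G_n(\mathbf u'\mathbf v).\tag{1}$$
Moreover, $|G_n|\le G_n(1)$ on $[-1,1]$, and for $n\geq 1$,
$$G_n(1)=\prod_{j=1}^{d-2}\frac{n+j}{j}\le (d-1)\,n^{d-2}.\tag{2}$$
The inequality follows from $n+j\le n(1+j)$.

Put $\varphi_n(\theta)=G_n(\cos\theta)/G_n(1)$ if $d\ge2$, and $\varphi_n(\theta)=\cos n\theta$ if $d=1$. Then $|\varphi_n|\le\varphi_n(0)=1$. Let $\mathcal A$ be the class of functions
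$$K(\theta)=\sum_{n=0}^\infty\mathbf B_n\varphi_n(\theta),\qquad\theta\in[0,\pi],\tag{3}$$
where the $k\times k$ matrices $\mathbf B_n$ are positive semi-definite and $\sum_n\operatorname{trace}(\mathbf B_n)<\infty$. These are exactly the continuous, geodesically isotropic covariance functions of $k$-variate fields on $\mathbb S^d$ (Hannan, 2009).

We equip $\mathcal A$ with the distance given by $\|K\|_\infty=\sup_{\theta,i,j}|K_{i,j}(\theta)|$. ABCPW view $K$ as a scalar kernel on $\mathbb S^d\times\{1,\dots,k\}$, which gives the same distance. No entry of a positive semi-definite matrix exceeds the trace in absolute value, so
$$\|\mathbf B_n\varphi_n\|_\infty\le\operatorname{trace}(\mathbf B_n).\tag{4}$$
Hence the partial sums $K_m=\sum_{n\le m}\mathbf B_n\varphi_n$ converge uniformly to $K$.

## 3. The spectral prior and its support

Let $d,k\ge1$. The prior of ABCPW is the law of
$$\tilde K=\sum_{n=0}^\infty\tilde{\mathbf D}_n\tilde{\mathbf D}_n'\,\varphi_n,\tag{5}$$
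where the random matrices $\tilde{\mathbf D}_n$ satisfy the conditions below.

- **A.1** Each $\tilde{\mathbf D}_n$ takes values in $\mathcal L$.
- **A.2** The sequence $\tilde{\mathbf D}_0,\tilde{\mathbf D}_1,\dots$ is independent.
- **A.3** The entries of $\tilde{\mathbf D}_n$ are independent. Those on the diagonal share one law, and those below it share another.
- **A.4** Both laws have second moment $d_n$, and $\sum_nd_n<\infty$.
- **A.5** The first law has support $[0,\infty)$ and no atom at zero. The second has support $\mathbb R$.

Independence in A.3 is joint independence of all the entries, as in the proofs of ABCPW.

**Theorem 1** (ABCPW, Theorem 3). *Under A.1–A.5, the series (5) converges uniformly almost surely and defines a random element of $\mathcal A$. Its support is $\mathcal A$; that is,*
$$\mathbb P\big(\|\tilde K-K\|_\infty<\delta\big)>0\qquad\text{for all }K\in\mathcal A\text{ and }\delta>0.$$

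The proof uses only that the $\tilde{\mathbf D}_n$ are independent, that each has support $\mathcal L$, and that $\sum_n\operatorname{trace}(\tilde{\mathbf D}_n\tilde{\mathbf D}_n')<\infty$ almost surely. The conclusion therefore holds for every prior with these three properties.

**Remark 2.** Lemma 10 of ABCPW asserts that, for some fixed $m$, closeness of $\tilde{\mathbf D}_0,\dots,\tilde{\mathbf D}_m$ to the Cholesky factors of $\mathbf B_0,\dots,\mathbf B_m$ forces $\|\tilde K-K\|_\infty\le\delta$. This cannot hold. Indeed, $\tilde K_{1,1}(0)\ge(\tilde{\mathbf D}_{m+1})_{1,1}^2$, and the right side is unbounded and independent of $\tilde{\mathbf D}_0,\dots,\tilde{\mathbf D}_m$. The index $m$ chosen in their proof depends on the sample point. Our proof asks only that the tail be small with positive probability.

## 4. Truncation errors in $L^p$ spaces

Let $d\ge2$, as the definition of $\alpha_n$ requires. Take independent centered random vectors $\mathbf V_n\in\mathbb R^k$ with covariance $\alpha_n^2\mathbb I(k)$. Take independent uniform points $\mathbf U_n\in\mathbb S^d$, independent of the $\mathbf V_n$. Let $\mathbf A_n=\mathbf A_n^{1/2}(\mathbf A_n^{1/2})'$ be positive definite matrices with $\sum_nG_n(1)\operatorname{trace}(\mathbf A_n)<\infty$. Adapting a representation of Ma (2016a), ABCPW consider
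$$\mathbf Z=\sum_{n=0}^\infty\mathbf Z_n,\qquad\mathbf Z^R=\sum_{n=0}^R\mathbf Z_n,\qquad\mathbf Z_n(\mathbf x)=\mathbf A_n^{1/2}\mathbf V_n\,G_n(\mathbf x'\mathbf U_n).\tag{6}$$
At each $\mathbf x$ the summands are uncorrelated, and $\mathbb E|\mathbf Z_n(\mathbf x)|^2=G_n(1)\operatorname{trace}(\mathbf A_n)$ by (1). The series thus converges in mean square, uniformly in $\mathbf x$. As usual we take $\mathbf Z$ jointly measurable, so that $\|\mathbf Z-\mathbf Z^R\|_{2,2}\to0$.

The theorem of ABCPW calls $\mathbf Z$ Gaussian, whereas their Remark 8 observes that (6) does not produce Gaussian fields. The hypothesis may therefore refer to the weights or to the field, and we cover both readings:

- **G** Either every $\mathbf V_n$ is Gaussian, or $\mathbf Z$ is a Gaussian field.

Let $g_p=(\mathbb E|g|^p)^{1/p}$, where $g$ is a standard normal variable.

**Theorem 3** (ABCPW, Theorem 9). *Let $d\ge2$ and let $\mathbf Z$ be given by (6). Suppose that, for some $c_0,\varepsilon>0$ and $N_0\ge1$,*
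$$\operatorname{trace}(\mathbf A_n)\le c_0\,n^{-d+1-\varepsilon},\qquad n\ge N_0.\tag{7}$$
*Put $c=\{(d-1)\,\omega_d\,c_0/\varepsilon\}^{1/2}$. Then:*

1. *For $0<p\le2$ and $R\ge N_0$, we have $\|\mathbf Z-\mathbf Z^R\|_{p,2}\le cR^{-\varepsilon/2}$.*
2. *If G holds, then for $p>2$ and $R\ge N_0$, we have $\|\mathbf Z-\mathbf Z^R\|_{p,2}\le g_p\,cR^{-\varepsilon/2}$.*
3. *For every $\gamma<\varepsilon/2$, almost surely $R^\gamma\|\mathbf Z-\mathbf Z^R\|\to0$. In particular, almost surely $\|\mathbf Z-\mathbf Z^R\|\le R^{-\gamma}$ for all large $R$.*

The dependence of $c$ on $c_0$, left implicit in ABCPW, is forced by scaling. All three assertions come from the almost sure identity
$$\|\mathbf Z-\mathbf Z^R\|^2=\sum_{n>R}|\boldsymbol\xi_n|^2,\qquad\boldsymbol\xi_n=\frac{\{\omega_dG_n(1)\}^{1/2}}{\alpha_n}\,\mathbf A_n^{1/2}\mathbf V_n,\tag{8}$$
in which the directions $\mathbf U_n$ do not appear.

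**Remark 4.** Assertion 2 needs some hypothesis beyond second moments. By (8), the error is at least $|\boldsymbol\xi_{R+1}|$, so it has no $p$th moment when $\mathbf V_{R+1}$ has none.

## 5. Conclusion

Both theorems follow from separating low and high degrees before any estimate is made. For the prior, the two parts are independent, and the low-degree part is a continuous function of finitely many variables. For the field, the two parts are orthogonal in every realization, and the squared error is the tail of a series of nonnegative terms. Since (1) holds for all directions, (8) and Theorem 3 apply equally to the expansion of Ma (2016a), in which all the $\mathbf U_n$ coincide.

## Appendix A: Proofs

### A.1. Proof of Theorem 1

By A.1, A.3 and A.4,
$$\mathbb E\sum_n\operatorname{trace}(\tilde{\mathbf D}_n\tilde{\mathbf D}_n')=\frac{k(k+1)}2\sum_nd_n<\infty,$$
so the sum of the traces is almost surely finite. By (4), the partial sums $\tilde K_m$ of (5) then converge uniformly to $\tilde K\in\mathcal A$; on the exceptional null set put $\tilde K=0$. Each $\tilde K_m$ is a continuous function of $\tilde{\mathbf D}_0,\dots,\tilde{\mathbf D}_m$, so the limit is measurable.

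Fix $K\in\mathcal A$ and $\delta>0$. Since $K_m\to K$, and $\tilde K_m\to\tilde K$ almost surely, there is a deterministic $m$ with
$$\|K_m-K\|_\infty<\delta/2\qquad\text{and}\qquad\mathbb P\big(\|\tilde K-\tilde K_m\|_\infty<\delta/2\big)>0.$$
The set
$$\Big\{(\mathbf D_0,\dots,\mathbf D_m)\in\mathcal L^{m+1}:\ \Big\|\sum_{n\le m}\mathbf D_n\mathbf D_n'\varphi_n-K\Big\|_\infty<\delta/2\Big\}$$
is open in $\mathcal L^{m+1}$. It is nonempty, because it contains the tuple of Cholesky factors of $\mathbf B_0,\dots,\mathbf B_m$. By A.2, A.3 and A.5, the support of $(\tilde{\mathbf D}_0,\dots,\tilde{\mathbf D}_m)$ is all of $\mathcal L^{m+1}$. Hence $\mathbb P(\|\tilde K_m-K\|_\infty<\delta/2)>0$.

Finally, $\tilde K_m$ and $\tilde K-\tilde K_m$ are independent by A.2. The triangle inequality gives
$$\mathbb P\big(\|\tilde K-K\|_\infty<\delta\big)\ \ge\ \mathbb P\big(\|\tilde K_m-K\|_\infty<\delta/2\big)\;\mathbb P\big(\|\tilde K-\tilde K_m\|_\infty<\delta/2\big)>0.\qquad\square$$

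### A.2. Proof of Theorem 3

Whatever the values of the $\mathbf V_n$ and $\mathbf U_n$, formula (1) gives $\langle\mathbf Z_n,\mathbf Z_m\rangle=\delta_{n=m}|\boldsymbol\xi_n|^2$. By (2) and (7),
$$\mathbb E|\boldsymbol\xi_n|^2=\omega_dG_n(1)\operatorname{trace}(\mathbf A_n)\le c^2\varepsilon\,n^{-1-\varepsilon},\qquad n\ge N_0.\tag{9}$$
Thus $\sum_n|\boldsymbol\xi_n|^2<\infty$ almost surely. The orthogonal series $\sum_n\mathbf Z_n$ therefore converges almost surely in $L^2(\mathbb S^d;\mathbb R^k)$, necessarily to its mean square limit $\mathbf Z$. Pythagoras' theorem yields (8). Write $\Delta_R=\|\mathbf Z-\mathbf Z^R\|$.

*Assertion 1.* For $R\ge N_0$, (8) and (9) give
$$\mathbb E\Delta_R^2\le c^2\int_R^\infty\varepsilon\,t^{-1-\varepsilon}\,dt=c^2R^{-\varepsilon}.$$
The case $p<2$ follows by Jensen's inequality.

*Assertion 2.* Under G, we can write $\Delta_R^2=\sum_j\eta_j^2$ with each $\eta_j$ a centered Gaussian variable.

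- If the $\mathbf V_n$ are Gaussian, take the coordinates of the $\boldsymbol\xi_n$, $n>R$, in (8).
- If $\mathbf Z$ is Gaussian, use Parseval's identity. Take the coefficients $\int Z_i\,Y\,d\mu$, where $Z_i$ is a coordinate of $\mathbf Z$ and $Y$ runs through a real orthonormal basis of the spherical harmonics of degree above $R$. By Fubini's theorem, such a coefficient is orthogonal in $L^2(\Omega)$ to every variable orthogonal to all the $Z_i(\mathbf x)$. It thus lies in their closed linear span, and so is centered Gaussian.

Minkowski's inequality in $L^{p/2}(\Omega)$ now gives
$$(\mathbb E\Delta_R^p)^{2/p}\le\sum_j(\mathbb E|\eta_j|^p)^{2/p}=g_p^2\sum_j\mathbb E\eta_j^2=g_p^2\,\mathbb E\Delta_R^2,$$
and assertion 1 applies.

*Assertion 3.* It suffices to treat $0<\gamma<\varepsilon/2$. By (9), the series $\sum_nn^{2\gamma}|\boldsymbol\xi_n|^2$ has finite mean, so it converges almost surely. Then, by (8),
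$$R^{2\gamma}\Delta_R^2\le\sum_{n>R}n^{2\gamma}|\boldsymbol\xi_n|^2\longrightarrow0\qquad\text{almost surely.}\qquad\square$$

## References

ALEGRÍA, A., BISSIRI, P. G., CLEANTHOUS, G., PORCU, E. and WHITE, P. (2021). Multivariate isotropic random fields on spheres: Nonparametric Bayesian modeling and $L^p$ fast approximations. *Electron. J. Stat.* **15** 2360–2392.

BISSIRI, P. G., CLEANTHOUS, G., EMERY, X., NIPOTI, B. and PORCU, E. (2022). Nonparametric Bayesian modelling of longitudinally integrated covariance functions on spheres. *Comput. Statist. Data Anal.* **176** 107555.

CLEANTHOUS, G., GEORGIADIS, A. G., LANG, A. and PORCU, E. (2020). Regularity, continuity and approximation of isotropic Gaussian random fields on compact two-point homogeneous spaces. *Stochastic Process. Appl.* **130** 4873–4891.

DA PRATO, G. and ZABCZYK, J. (1992). *Stochastic Equations in Infinite Dimensions*. Cambridge University Press.

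DAI, F. and XU, Y. (2013). *Approximation Theory and Harmonic Analysis on Spheres and Balls*. Springer, New York.

HANNAN, E. J. (2009). *Multiple Time Series*. Wiley.

HERRMANN, L., LANG, A. and SCHWAB, C. (2018). Numerical analysis of lognormal diffusions on the sphere. *Stoch. Partial Differ. Equ. Anal. Comput.* **6** 1–44.

HORN, R. A. and JOHNSON, C. R. (2013). *Matrix Analysis*, 2nd ed. Cambridge University Press.

JESSEN, B. and WINTNER, A. (1935). Distribution functions and the Riemann zeta function. *Trans. Amer. Math. Soc.* **38** 48–88.

LANG, A. and SCHWAB, C. (2015). Isotropic Gaussian random fields on the sphere: Regularity, fast simulation and stochastic partial differential equations. *Ann. Appl. Probab.* **25** 3047–3094.

LE GIA, Q. T., SLOAN, I. H., WANG, Y. G. and WOMERSLEY, R. S. (2017). Needlet approximation for isotropic random fields on the sphere. *J. Approx. Theory* **216** 86–116.

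MA, C. (2016a). Stochastic representations of isotropic vector random fields on spheres. *Stoch. Anal. Appl.* **34** 389–403.

MA, C. (2016b). Time varying isotropic vector random fields on spheres. arXiv:1604.07019.

PORCU, E., BISSIRI, P. G., TAGLE, F., SOZA, R. and QUINTANA, F. A. (2021). Nonparametric Bayesian modeling and estimation of spatial correlation functions for global data. *Bayesian Anal.* **16** 845–873.

SCHOENBERG, I. J. (1942). Positive definite functions on spheres. *Duke Math. J.* **9** 96–108.
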